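\documentclass[preview]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\Ot}{\tilde O}
\newcommand{\cB}{\mathcal B}

\begin{document}
\begin{frontmatter}

\title{Backward Stable Recursive Least Squares for Rank-Deficient Integer Matrices with Weights and Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recursive least-squares solvers can lose all accuracy when observations are deleted, or when a forgetting factor drives the weights far apart. We show that both situations can be handled stably at nearly the $O(mr)$ update cost of the rank-Greville algorithm, where $m$ is the number of variables and $r$ the rank. The data are $b$-bit integers, and the weights are arbitrary reals between $2^{-2^b}$ and $2^{2^b}$. For a precision $p$, our deterministic algorithm processes an insertion or a deletion in $\Ot(mr(b+p))$ bit operations in the worst case. The number of observations enters only through the hidden polylogarithmic factors. Each update returns the exact rank, and the exact minimum-norm solution for the true matrix, the true weights and slightly perturbed measurements. The perturbation is at most $2^{-p}$ relative to the largest measurement plus the largest fitted value, whatever the conditioning and the past updates. Without deletions the memory is also $\Ot(mr(b+p))$ bits, and no deterministic algorithm with this memory can drop the fitted values from the bound. The main tool is a dynamic form of Wilkinson's bound for complete pivoting.
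\end{abstract}

\end{frontmatter}

\section{Introduction}

We study the accuracy that a recursive least-squares (RLS) solver can guarantee when the matrix is rank deficient, the observations carry very different weights, and any of them may later be withdrawn.

An observation of $m$ variables is a vector $\Gamma_i$, given with a measurement $y_i$ and a weight $w_i>0$. The observations currently present form the rows of a matrix $A$ of rank $r$. Their measurements form a vector $Y$, and their weights a diagonal matrix $W$. The vector of smallest norm that minimizes $\sum_i w_i(\Gamma_i^\top x-y_i)^2$ is
\begin{equation}
X=A_W^+Y,\qquad A_W^+=(W^{1/2}A)^+W^{1/2}.
\end{equation}
It is characterized by
\begin{equation}\label{eq:normal}
A^\top W(AX-Y)=0,\qquad X\in\operatorname{Im}(A^\top).
\end{equation}
The problem is to update $X$ when an observation is inserted or deleted. A forgetting factor $\lambda<1$ corresponds to $w_i=\lambda^{-i}$, and a sliding window to one deletion per insertion.

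For insertions with unit weights, Greville \cite{greville} and Albert and Sittler \cite{albert} gave updating formulae valid at any rank. Staub and Steinmann \cite{staub} reduced the cost to $O(mr)$ arithmetic operations by maintaining a rank factorization. In floating-point arithmetic, they found their rank-Greville algorithm to be much less stable than solvers that start from scratch. It can be run on exact rationals, but these are in general $r$ times longer than the data, and under a forgetting factor their length grows linearly with time.

Other updating methods leave two difficulties. The first is deletion. Downdating a triangular factor can be very ill conditioned \cite{stewart79}, and the accurate remedies return to the data or to an orthogonal factor, at a cost proportional to the number of observations \cite{dgks,bpe}. The second is the spread of the weights. The classical analysis of RLS with forgetting assumes that every direction keeps being excited \cite{ljung}. QR updating has a small backward error in the matrix without this assumption \cite{stewart92}, but such an error can destroy the solution. For example, take $(1,1)$ twice, with weight $\omega$ and measurements $1$ and $-1$, and take $(1,0)$ with weight $1$ and measurement $0$. Then $X=0$. If the second observation is changed to $(1,1+u)$, the second coordinate of $X$ tends to $-2/u$ as $\omega\to\infty$.

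Vavasis \cite{vavasis} and Hough and Vavasis \cite{hough} obtained error bounds independent of the weights, for problems of full column rank solved from scratch. On the dynamic side, the bit complexity bounds of Anand et al.\ \cite{anand} grow with the logarithm of the condition number, hence with that of the ratio of the weights. Exact factorization updates \cite{escobedo} face the same growth of numbers as rank-Greville.

In this paper we remove both difficulties. We assume that the entries of $\Gamma_i$ and the $y_i$ are integers of absolute value at most $2^b$, which covers fixed-point data. We also assume that $2^{-2^b}\le w_i\le2^{2^b}$, and that a bound $n\ge2$ on the number of observations present at one time is known. Given a precision $p\ge1$, the algorithm reads only the exponent and $p+\operatorname{polylog}(mn)$ leading bits of each weight. After every update it returns $r$ and a rational vector $\hat X$ with
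\begin{equation}\label{eq:main}
\hat X=A_W^+(Y+\Delta Y),\qquad
\|\Delta Y\|_\infty\le2^{-p}\bigl(\|Y\|_\infty+\|A\hat X\|_\infty\bigr).
\end{equation}
Neither $A$ nor $W$ is perturbed, and the bound does not involve past updates (Theorem~\ref{th:stable}). It implies a forward error bound that is uniform in the weights. Each update takes $\Ot(mr(b+p))$ bit operations in the worst case, and without deletions the memory obeys the same bound (Theorem~\ref{th:cost}). With a fixed forgetting factor the exponents have $O(\log t)$ bits at time $t$, so the cost grows only polylogarithmically with time. To our knowledge, no earlier updating algorithm has such a guarantee at this cost, even at full rank. We also show that dropping the term $\|A\hat X\|_\infty$ from \eqref{eq:main} forces a deterministic algorithm to use $\Omega(m^3b)$ bits of memory, once $b$ is at least of order $\log m$ (Theorem~\ref{th:lower}).

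As in rank-Greville, the observations are expressed in a basis chosen among them. Here the basis keeps changing, so that the weighted observations have bounded coordinates. These coordinates can then be rounded safely. The key fact is that one complete pivot per update keeps them bounded forever.

\section{Derivation}

We write $|G|$ for the largest absolute value of an entry of a matrix or vector $G$. We write $\mu_k(G)$ for the largest absolute value of a minor of order at most $k$, and $\mu(G)$ when all orders are allowed. The empty minor counts and equals $1$. The symbol $\log$ denotes the logarithm to base two, and truncation is toward zero.

Costs are counted in bit operations with random access memory, and $r$ stands for $\max(r,1)$ in cost bounds. The notation $\Ot$ hides factors polylogarithmic in the parameters, including $n$. Arithmetic and extended gcds on $\sigma$-bit integers cost $\Ot(\sigma)$ \cite{gathen}. So does a sum of fractions of total length $\sigma$, added along a balanced tree.

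\subsection{A pair of rank factorizations}

We factor $WA$ and $A$ separately. For $W=I$ and equal factorizations, the following formula is the one that underlies rank-Greville \cite{staub}.

\begin{theorem}\label{th:pair}
Let $WA=BC$ and $A=B'C'$ be full-rank factorizations. Then $P=B^\top B'$ is nonsingular, and
\begin{equation}
X={C'}^+P^{-1}q,\qquad q=B^\top Y.
\end{equation}
\end{theorem}
\begin{proof}
The matrix $C^\top PC'=A^\top WA$ has rank $r$, so the $r\times r$ matrix $P$ is nonsingular. The given $X$ lies in $\operatorname{Im}({C'}^\top)=\operatorname{Im}(A^\top)$, and $A^\top W(AX-Y)=C^\top(PC'X-q)=0$. Thus \eqref{eq:normal} holds.
\end{proof}

The factor $C$ does not appear in the solution. If $B$ and $B'$ have entries of moderate size, then so does $P$, however far apart the weights are.

\subsection{Bounded coordinates with one complete pivot}

A \emph{pool} is a finite set $S$ of labels of nonzero vectors $v_i\in\mathbb R^m$. Let $\cB\subseteq S$ label a basis of their span. The \emph{tableau} $T$ has rows $\cB$ and columns $S$, and is defined by $v_i=\sum_{j\in\cB}T_{ji}v_j$. It contains an identity matrix. Matrices indexed by labels are extended by zeros when they are added or multiplied.

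If $T_{ji}\ne0$, the \emph{exchange at $(j,i)$} replaces $j$ by $i$ in $\cB$. With $\gamma=Te_i$, the new tableau is
\begin{equation}\label{eq:exchange}
T+(e_i-\gamma)\,\frac{e_j^\top T}{\gamma_j}.
\end{equation}
An exchange with $i=j$ changes nothing. We use three operations, in which ``largest'' refers to absolute values.
\begin{itemize}
\item \textsc{Insert}$(i)$ adds $i$ to $S$. If $v_i$ is outside the span, it also adds $i$ to $\cB$. Otherwise, let $\gamma_j$ be the largest coordinate of $v_i$. If $|\gamma_j|>1$, it exchanges at $(j,i)$.
\item \textsc{Delete}$(j)$ first checks whether $j\in\cB$ and row $j$ has a nonzero entry outside column $j$. If so, it exchanges at the largest such entry. It then removes $j$ from $S$, and from $\cB$ if it is still there.
\item \textsc{Pivot} exchanges at any entry with $|T_{ji}|\ge|T|/2$. It does nothing if the pool is empty.
\end{itemize}
A \emph{round} consists of at most $s$ calls to \textsc{Insert} or \textsc{Delete}, then one call to \textsc{Pivot}, then the removal from $S$ of any labels outside $\cB$ that we wish to discard.

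Bases with bounded coordinates are classically found by exchanging until no large entry remains \cite{knuth}. We cannot afford that loop, and the next theorem shows that it is not needed. The proof combines Wilkinson's use of Hadamard's inequality \cite{wilkinson} with a harmonic invariant like the one in the pile game of Dietz and Sleator \cite{dietz}.

\begin{theorem}\label{th:growth}
Start from an empty pool and perform any number of rounds. After every call,
\begin{equation}
\log\mu_1(T)\le(s+2)(3+\ln m)\log(m+1).
\end{equation}
\end{theorem}
\begin{proof}
First, we show that \textsc{Insert} and \textsc{Delete} multiply $\mu_k$ by at most $k+1$. Removing rows or columns, or adding a zero row or a unit column, does not increase $\mu_k$. Three cases remain.
\begin{itemize}
\item A column with entries at most $1$ is inserted. Expanding along it bounds each new minor by $k\mu_k$.
\item \textsc{Insert} makes an exchange at $(j,i)$. On the old columns, each surviving row gains a multiple of row $j$, and the new row is a multiple of row $j$. All these multipliers are at most $1$ in absolute value. By multilinearity in the rows, each new minor is at most $(k+1)\mu_k$.
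\item \textsc{Delete} makes an exchange at $(j,i)$. On the remaining columns, the new row $t^\top=e_j^\top T/T_{ji}$ has $|t|\le1$. In the other rows, column $c$ becomes $Te_c-t_cTe_i$. A minor that avoids the new row is at most $(k+1)\mu_k$, by multilinearity in the columns. In a minor that uses the new row, row operations restore the old entries of the other rows. Expanding along $t$ then gives the bound $k\mu_k$.
\end{itemize}

Second, consider \textsc{Pivot}. Since $T$ contains the identity, $\mu_k(T)$ is the largest absolute value of a maximal minor of $T$ on a column set $\cB^*$ with at most $k$ labels outside $\cB$. An exchange at $(j,i)$ divides the absolute value of every maximal minor by $|T_{ji}|$, and changes one label of $\cB$. The tableau after \textsc{Pivot} therefore satisfies
\begin{equation}\label{eq:pivot}
\mu_k(T_{\rm new})\le2\mu_{k+1}(T)/\mu_1(T).
\end{equation}

Finally, let $a_k$, $a_k'$ and $a_k''$ be the values of $\log\mu_k$ at the start of a round, just before \textsc{Pivot}, and just after it. For $k\le m$, the first step gives $a'_k\le a_k+s\log(m+1)$. Hadamard's inequality gives $a'_1\ge a'_k/k-\frac12\log m$. Also $a'_{m+1}=a'_m$, since $T$ has at most $m$ rows. With $\alpha=(s+2)\log(m+1)$, inequality \eqref{eq:pivot} yields
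\begin{equation}
a''_k\le\frac{k}{k+1}\,a_{k+1}+\alpha\quad(1\le k<m),\qquad
a''_m\le\Bigl(1-\frac1m\Bigr)a_m+\alpha.
\end{equation}
These inequalities preserve the invariant
\begin{equation}
a_k\le\alpha k\Bigl(1+\sum_{i=k}^{m-1}\frac1i\Bigr),\qquad1\le k\le m,
\end{equation}
which holds for the empty pool and survives the final removals. Hence $a_1$ and $a_1''$ are at most $\alpha(2+\ln m)$. The calls before \textsc{Pivot} add at most $\alpha$ to $a_1$.
\end{proof}

\subsection{A tree of factorizations}\label{sec:tree}

A single pool containing all the observations would be too large to search. As in sparsification for dynamic graphs \cite{eppstein}, we place the vectors at the leaves of a complete binary tree of height $L=\lceil\log n\rceil$. The label of a vector is its leaf, and a deletion is specified by this label.

The basis of leaf $i$ is $\{i\}$ if it holds a nonzero vector, and is empty otherwise. An internal node $\nu$ with children $\nu_0,\nu_1$ has a basis $\cB_\nu$ and a tableau $T_\nu$ for the pool
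\begin{equation}\label{eq:pool}
S_\nu=\cB_\nu\cup\cB_{\nu_0}\cup\cB_{\nu_1}.
\end{equation}
When a leaf changes, its ancestors are visited from the bottom up, and each performs one round:
\begin{enumerate}
\item call \textsc{Insert} on each label of the updated child's basis that is not yet in $S_\nu$;
\item if the update deletes a label that belongs to $S_\nu$, call \textsc{Delete} on it;
\item call \textsc{Pivot};
\item discard the labels that belong to none of the three bases in \eqref{eq:pool}.
\end{enumerate}
A label may stay in $\cB_\nu$ after it has left the basis of the child. This keeps the number of exchanges from doubling at each level.

\begin{theorem}\label{th:tree}
After each update, $\cB_\nu$ is a basis of the span of the vectors stored below $\nu$. A visit at height $g$ makes at most $2g+1$ calls and discards at most $4g$ labels. After every call, $|T_\nu|\le F$, where
\begin{equation}
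\log F=(2L+2)(3+\ln m)\log(m+1).
\end{equation}
\end{theorem}
\begin{proof}
After step 2, the pool contains the bases of both children, and only vectors currently stored below $\nu$. The first claim follows by induction on the height.

Each call brings at most one label into the basis and takes at most one out, as does a change of a leaf. By induction, at most $2g-1$ labels have entered the basis of the child. Steps 1 to 3 thus make at most $2g+1$ calls. A discarded label has left the basis of the child or of the node during this update, so at most $(2g-1)+(2g+1)$ labels are discarded. Theorem~\ref{th:growth} applies with $s=2L$.
\end{proof}

We keep two copies of this structure on the same tree. The first uses $v_i=\hat w_i\Gamma_i$, where $\hat w_i$ is a rounded weight. The second, marked by primes, uses $v_i=\Gamma_i$. Let $C$ and $C'$ have the vectors of the two root bases as rows. Then
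\begin{equation}\label{eq:factor}
\hat WA=BC,\qquad A=B'C',
\end{equation}
and both $B$ and $B'$ contain an identity matrix. If $\Gamma_i\ne0$, column $i$ of $B^\top$ is obtained by applying to $e_i$ the $L$ tableaux on the path from leaf $i$ to the root. The same holds for $B'$. Consequently $P=B^\top B'$ and $q=B^\top Y$ are the values at the root of
\begin{equation}\label{eq:rec}
P_\nu=T_\nu(P_{\nu_0}+P_{\nu_1}){T'_\nu}^\top,\qquad
q_\nu=T_\nu(q_{\nu_0}+q_{\nu_1}).
\end{equation}
The values at leaf $i$ are $e_ie_i^\top$ and $y_ie_i$ if its basis is nonempty, and zero otherwise.

\subsection{Exact coordinates}

A coordinate of $\hat w_i\Gamma_i$ is a coordinate of $\Gamma_i$ times a ratio of weights, which may be enormous. We therefore compute the coordinates of $\Gamma_i$ exactly. The explicit dual basis of rank-Greville is too long for this purpose, so we store inverses in compressed form.

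For $G\in\mathbb Q^{d\times k}$, let $\delta(G)$ be the order of the subgroup of $(\mathbb Q/\mathbb Z)^d$ generated by its columns. We say that $G$ has \emph{height at most $h$} if $\mu(G)\le2^h$ and $\delta(G)\le2^h$. Its entries, in lowest terms, then have $O(h+1)$ bits.

The representation of a fractional part by outer products of decreasing length comes from Storjohann's outer product adjoint formula \cite{storjohann,bls}. So does the idea of completing it with a numerical approximation. We give that approximation a similar form, so that no condition number enters the cost.

\begin{theorem}\label{th:compress}
Let $G,H\in\mathbb Q^{d\times k}$ have height at most $h$, and let $\beta\ge\log(2dk)$ be an integer. In $\Ot(dk(h+k\beta))$ operations one can compute a representation of $GH^\top$ with $O(d(h+k\beta))$ bits. From it, $GH^\top v$ and $HG^\top v$ are obtained exactly in $\Ot(d(h+k\beta))$ operations, for any $v\in\mathbb Z^d$ with $|v|\le2^\beta$.
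\end{theorem}
\begin{proof}
We construct two sums $\Sigma_1,\Sigma_2$ of at most $2k$ outer products each, with
\begin{equation}\label{eq:sigma}
GH^\top-\Sigma_1\in\mathbb Z^{d\times d},\qquad|GH^\top-\Sigma_2|\le2^{-2\beta-2}.
\end{equation}
Each vector of the $i$th outer product is written over a common denominator, with integers of $\sigma_i$ bits, and $\sum_i\sigma_i=O(h+k\beta)$. This suffices. Indeed, $\Sigma_1v$ and $\Sigma_2v$ can then be computed within the stated cost. The integer vector $GH^\top v-\Sigma_1v$ is within $1/4$ of $\Sigma_2v-\Sigma_1v$, so it is found by rounding. The transpose is treated in the same way.

Each construction works on its own copy of $G$ and $H$. Each step eliminates in one of the two matrices, and by symmetry we describe a step in $G$.

\emph{Construction of $\Sigma_1$.} Let $D$ and $D_H$ be the least common denominators of $G$ and $H$, and suppose $D\ge D_H$. If $D=1$, stop. Otherwise reduce the entries of $G$ modulo $D_H$, and those of $H$ modulo $D$. This changes $GH^\top$ by an integer matrix, and leaves entries of $O(\log D)$ bits. The columns $g_c$ of $DG$ generate a subgroup $\mathcal G$ of $(\mathbb Z/D)^d$ of order $\delta(G)$.

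We find $u\in\mathcal G$ with $\gcd(D,u_1,\dots,u_d)=1$ as follows. Start from $u=0$. For each column $g_c$ in turn, let $a$ be the current value of this gcd, and let
\[
f=D/\gcd(D,a^{\lceil\log D\rceil}\bmod D)
\]
be the largest divisor of $D$ coprime to $a$. Replace $u$ by $u+fg_c\bmod D$. Modulo a prime factor of $D$, this leaves $u$ unchanged if it was nonzero, and otherwise makes it a unit multiple of $g_c$. By the minimality of $D$, no such prime divides every column. The final $u$ is therefore as required.

Extended gcds now give $x$ with $x^\top u\equiv1\pmod D$. Put $t=(DG)^\top x\bmod D$. Add $u(Ht/D)^\top$ to $\Sigma_1$, and replace $G$ by $G-ut^\top/D$. The new columns $g_c-t_cu$ generate a subgroup $\mathcal G'$ on which $x^\top$ vanishes, so
\[
\mathcal G=\langle u\rangle\oplus\mathcal G',\qquad\langle u\rangle\cong\mathbb Z/D.
\]
Thus $\delta(G)$ is divided by $D$, and the values of $\log D$ sum to at most $2h$ over all steps. Each denominator of $G$ divides the previous one, so some prime divides all those used in $G$. The initial group has $k$ generators, and hence at most $k$ cyclic summands of order divisible by this prime. There are therefore at most $k$ steps in $G$, and likewise in $H$. A step costs $\Ot(dk\log D)$, and its outer product has $\sigma_i=O(\log D+\beta)$. The first reduction costs $\Ot(dk(h+1))$.

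\emph{Construction of $\Sigma_2$.} Put $\varepsilon=2^{-4\beta-5}$. Let $\Lambda$ be the least power of two that is at least $\max(1,|G|,|H|)$. Truncate $G$ and $H$ to multiples of $\varepsilon/\Lambda$. This changes each entry of $GH^\top$ by at most $2k\varepsilon$. If $G=0$ or $H=0$, stop.

Otherwise, suppose that the largest entry of the two matrices is $G_{ac}$. Its absolute value is at least $\varepsilon$ if $\Lambda=1$, and at least $\Lambda/2$ if $\Lambda>1$. In both cases it is at least $\varepsilon\Lambda$. Put $u=Ge_c/G_{ac}$ and $t=G^\top e_a$, and replace $G$ by $G-ut^\top$. Add $\bar u(Ht)^\top$ to $\Sigma_2$, where $\bar u$ is $u$ truncated to multiples of $\varepsilon/\Lambda^2$. Since $|Ht|\le k\Lambda^2$, this last truncation contributes an error of at most $k\varepsilon$.

Each step creates a new zero column, and zero columns stay zero. There are thus fewer than $2k$ steps, and the total error is at most $6k^2\varepsilon\le2^{-2\beta-2}$. After the first truncation, which costs $\Ot(dk(h+\beta))$, a step costs $\Ot(dk(\beta+\log\Lambda))$ and has $\sigma_i=O(\beta+\log\Lambda)$.

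It remains to bound the sum of the $\log\Lambda$. Expanding the determinant of a sum shows that changing the entries by at most $\varepsilon$ multiplies $\mu$ by at most $\sum_j\binom kj^2j!\,\varepsilon^j\le e^{k^2\varepsilon}$. A truncation thus multiplies $\mu(G)\mu(H)$ by at most $2$. Each nonzero minor of $G-ut^\top$, including the empty one, is up to sign a minor of $G$ divided by $G_{ac}$. An elimination thus divides $\mu(G)$ by at least $\varepsilon\Lambda$. Since $\mu\ge1$, we get $1\le4^h\prod_i2/(\varepsilon\Lambda_i)$, and so $\sum_i\log\Lambda_i=O(h+k\beta)$.
\end{proof}

We make this dynamic with the logarithmic method \cite{bentley} and its worst-case form \cite{overmars}.

\begin{theorem}\label{th:solver}
Let $M\in\mathbb Z^{d\times d}$ be nonsingular, and let $K$ be a set of $\kappa$ indices such that each nonzero entry of $M-I$ has its row or its column in $K$. Initially $M=I$ and $K=\emptyset$. A modification adds $UV^\top$ to $M$, with $U,V\in\mathbb Z^{d\times2}$, and adds or removes at most one index of $K$, preserving these properties. Suppose that the entries of $M$, $U$, $V$ and of the integer right-hand sides are bounded by $2^\beta$, where $\beta\ge\log(2d)$. Then each modification, and each exact solve with $M$, can be done in $\Ot(d(\kappa+1)\beta)$ operations in the worst case, with as many bits of memory.
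\end{theorem}
\begin{proof}
First, suppose that there are at most $\rho=O(d)$ modifications, giving $M_0=I,M_1,M_2,\dots$ We obtain the bound $\Ot(d\rho\beta)$. For $s<t$, let $U$ and $V$ collect the $2(t-s)$ columns of the modifications in the interval $(s,t]$. Then
\begin{equation}\label{eq:block}
M_t^{-1}-M_s^{-1}=GH^\top,\qquad G=-M_t^{-1}U,\quad H=M_s^{-\top}V.
\end{equation}
The matrix $(M_t\ \ U)$ differs from $(I\ \ 0)$ by a matrix of rank at most $4\rho$ and norm $2^{O(\beta)}$. At most $4\rho$ of its singular values exceed $1$, so its maximal minors are at most $2^{O(\rho\beta)}$. Up to sign, each minor of $G$ is one of these divided by the nonzero integer $\det M_t$. Moreover $\delta(G)\le|\det M_t|$, because the columns of $G$ lie in $M_t^{-1}\mathbb Z^d$. Hence $G$, and likewise $H$, has height $O(\rho\beta)$.

A \emph{block of level $j$} is the representation of \eqref{eq:block} given by Theorem~\ref{th:compress} for an interval $(i2^j,(i+1)2^j]$. It occupies $O(d\rho\beta)$ bits and is applied to a vector in $\Ot(d\rho\beta)$ operations. Building it takes $O(2^j)$ solves with $M_t$ and $M_s^\top$, and $\Ot(2^jd\rho\beta)$ further operations.

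The block $(t-1,t]$ is built during modification $t$, using $G=-R(I+V^\top R)^{-1}$ with $R=M_{t-1}^{-1}U$. For $j\ge1$, the work for a block ending at $t$ is spread evenly over the next $2^j$ modifications. Put
\[
t_0=t,\qquad t_j=2^j\max(\lfloor t/2^j\rfloor-1,0)\quad(j\ge1).
\]
The interval $(t_{j+1},t_j]$ consists of at most three intervals of level $j$, whose blocks are complete at the end of modification $t$. Thus $M_t^{-1}-I$ is a sum of $O(\log(2\rho))$ complete blocks, which we call version $t$. A version gives solves with $M_t$ and $M_t^\top$ in $\Ot(d\rho\beta)$ operations. We keep the last two versions and, for each $j$, the versions at the last three multiples of $2^j$. These serve all constructions in progress, and they contain $O(\log^2(2\rho))$ blocks. This proves the bound $\Ot(d\rho\beta)$ on time and memory.

Second, any current $M$ can be reached from $I$ in $2\kappa$ steps of rank at most two, through nonsingular matrices. Begin by writing the entries $M_{ij}$ with $i\in K$ and $j\notin K$, one row at a time. These matrices are unipotent, and at the end the columns outside $K$ are finished. Then take each $c\in K$ in turn, and use one solve to express $Me_c$ in the current columns. It is independent of the finished columns, so it has a nonzero coordinate on an unfinished column $i$. Replace column $i$ by $Me_c$, and swap columns $i$ and $c$. Column $c$ is now finished.

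Finally, store the rows and columns of $M$ indexed by $K$ explicitly, and divide time into phases. A phase that starts with $\kappa$ indices lasts $\lceil(\kappa+1)/2\rceil$ modifications. At its start, copy these rows and columns and create a new instance of the first structure. This instance executes the $2\kappa$ steps above, followed by the modifications that have arrived meanwhile, at a rate of five per modification. It has caught up by the end of the phase, and it answers the solves during the next phase. The first phase is served by an instance started at $I$. Each instance receives $O(\kappa+1)$ modifications, and the size of $K$ plus one remains $\Theta(\kappa+1)$ during its life.
\end{proof}

\section{Implementation}\label{sec:impl}

For a working precision $\ell$, put
\begin{equation}\label{eq:param}
\Phi=(2mF)^L,\qquad\eta=40\,mLF\,2^{-\ell}.
\end{equation}
We choose an integer $\ell=p+O(L^2\log^2(m+1))$ such that
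\begin{equation}\label{eq:ell}
18\,nL\Phi^2\eta\le2^{-p}.
\end{equation}
In particular $\eta\le1/4$. Each weight is stored as a floating-point number $\hat w_i$, with $w_i=(1+\epsilon_i)\hat w_i$ and $|\epsilon_i|\le2^{-\ell}$.

\paragraph{Exact rows and columns of a tableau}
Consider one pool. Put its basic observations $\Gamma_j^\top$, without weights, in distinct rows of an $m\times m$ array $E$. Let $J$ be the diagonal $0/1$ matrix that marks these rows. Put all the observations of the pool in a $4m\times m$ array $R$. Unused rows are zero. There is enough room, since during a visit the pool is contained in the union of four bases. We apply Theorem~\ref{th:solver} to
\begin{equation}\label{eq:M}
M=\begin{pmatrix}I&-E^\top&0\\E&I-J&0\\-R&0&I\end{pmatrix},
\qquad\det M=\det(EE^\top+I-J)\ne0.
\end{equation}
The set $K$ consists of the $O(r)$ indices of used rows in the last two blocks. Filling, clearing or replacing one row of $E$ or $R$ is one modification.

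For the right-hand side $(\Gamma,0,0)$, the first block of the solution is the rejection of $\Gamma$, that is, its component orthogonal to the basis. When it vanishes, the second block is minus the coordinate vector of $\Gamma$. For the right-hand side $(0,z,0)$, with $z$ supported on the used rows, the first block is $E^+z$ and the third is $RE^+z$. Taking $z=e_j$ gives the coordinate on $\Gamma_j$ of every observation in the pool.

One solve therefore gives an exact rank test, or an exact row or column of the tableau. In the weighted copy, entry $(j,i)$ is multiplied by $\hat w_i/\hat w_j$. We keep such a number as a fraction times a power of two, and never expand a large power. To compare two of them, or to truncate a bounded one, we first compare their binary magnitudes and shift only when needed.

\paragraph{Fixed-point tableaux}
Each tableau $T$ has an explicit approximation $\hat T$, with the same row and column labels, whose entries are multiples of $2^{-2\ell}$. It is maintained as follows.
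\begin{itemize}
\item For an exchange, restrict the outer product in \eqref{eq:exchange} to the columns that exist both before and after the call. Compute it exactly as $ut^\top$, scaled so that $|u|=1$. Truncate $u$ and $t$ to multiples of $2^{-\ell}$, and add their outer product to $\hat T$. Exchanges with $i=j$ are skipped.
\item A new column receives its exact value at the end of the call, truncated to multiples of $2^{-\ell}$. Rows and columns that disappear are set to zero.
\item At the end of each visit, the column whose value was set in this way longest ago is recomputed exactly and truncated again.
\end{itemize}
\textsc{Pivot} is performed at the largest entry of $\hat T$.

\begin{theorem}\label{th:approx}
Every such pivot is admissible, and $|\hat T-T|\le\eta$ after every call. A visit changes $\hat T$ by an explicit sum of $O(L)$ outer products, whose vectors have entries that are multiples of $2^{-2\ell}$ and of size $O(F)$.
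\end{theorem}
\begin{proof}
We use induction on the calls. If the error is at most $1/4$, the chosen pivot satisfies $|T_{ji}|\ge|T|-1/2\ge|T|/2$. It is therefore admissible, and Theorem~\ref{th:tree} applies up to the end of the call.

For an exchange, each entry of $ut^\top$ is a difference of two numbers bounded by $F$. Hence $|t|\le2F$, and the truncation adds at most $3F2^{-\ell}$ to the error of each entry. A visit makes at most $3L$ exchanges. At the end of a visit there are at most $3m$ columns, so a column accumulates errors during at most $3m+1\le4m$ visits before it is recomputed. Its error is at most $(1+36mLF)2^{-\ell}\le\eta$.

Each call, each discarded label and the final recomputation contribute $O(1)$ outer products of the stated form. Theorem~\ref{th:tree} bounds their number.
\end{proof}

\paragraph{The solution}
Each node stores the matrix $\hat P_\nu$ and the vector $\hat q_\nu$ defined by \eqref{eq:rec} with $\hat T_\nu,\hat T'_\nu$ in place of $T_\nu,T'_\nu$. No further rounding is made. The vector $\hat q_\nu$ is recomputed at each visit. With $Q=\hat P_{\nu_0}+\hat P_{\nu_1}$, the matrix is updated by
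\begin{equation}\label{eq:product}
\Delta\hat P_\nu=\Delta\hat T\,Q_{\rm new}(\hat T'_{\rm new})^\top
+\hat T_{\rm old}\,\Delta Q\,(\hat T'_{\rm new})^\top
+\hat T_{\rm old}\,Q_{\rm old}(\Delta\hat T')^\top.
\end{equation}
Each difference is kept as a list of outer products, so this takes only matrix-vector products. The list gains $O(L)$ terms per level, and has $O(L^2)$ terms at the root. By induction, its vectors at height $g$ have entries that are multiples of $2^{-4\ell g}$.

At the root we number each of the two bases from $1$ to $r$, changing only $O(L)$ numbers per update. This multiplies $\hat P$ on both sides by partial permutation matrices, to which the rule \eqref{eq:product} applies again. We pad $\hat P$ with zeros to order $m$, put $\theta=2^{-8\ell L-1}$, and apply Theorem~\ref{th:solver} to
\[
I+\theta^{-1}\hat P.
\]
Here $K=\{1,\dots,r\}$, with the larger of the old and new ranks used during an update. Each term added to this matrix is twice an outer product of integer vectors. The matrix therefore stays congruent to $I$ modulo $2$, and is always nonsingular.

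Algorithm~\ref{algo} summarizes an update. Its truncation uses multiples of the power of two in $(2^{-\ell-1}|z|,2^{-\ell}|z|]$, and $\bar z=0$ if $z=0$. Thus $\bar z$ is a power of two times an integer vector with $O(\ell)$-bit entries, and ${C'}^+\bar z$ takes one solve with \eqref{eq:M}.

\begin{algorithm}
\caption{\label{algo}Weighted RLS with insertions and deletions}
\begin{algorithmic}[1]
\Procedure{Update}{leaf $i$}
\State store or erase $(\Gamma_i,y_i,\hat w_i)$ at leaf $i$
\For{each ancestor $\nu$ of $i$, from the bottom up}
\State perform the round of Section~\ref{sec:tree} in both copies, updating $\hat T_\nu,\hat T'_\nu$
\State recompute the oldest column of $\hat T_\nu$ and of $\hat T'_\nu$
\State update $\hat P_\nu$ by \eqref{eq:product} and recompute $\hat q_\nu$
\EndFor
\State $z\gets(\hat P+\theta I)^{-1}\hat q$ \Comment{exactly, at the root}
\State $\bar z\gets z$ truncated so that $|\bar z-z|\le2^{-\ell}|z|$
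\State \Return the size $r$ of the root basis and $\hat X={C'}^+\bar z$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Analysis}

Throughout this section, the data are integers bounded by $2^b$, the weights lie in $[2^{-2^b},2^{2^b}]$, and at most $n$ observations are present at any time. The algorithm starts with no observation, and $r$ is the current rank.

\subsection{Computational efficiency}

\begin{theorem}\label{th:cost}
Algorithm~\ref{algo} is deterministic and takes $\Ot(mr(b+p))$ bit operations for every insertion or deletion. It uses $\Ot(mn(b+p))$ bits of memory. If deletions are not required, it can be run with $\Ot(mr(b+p))$ bits.
\end{theorem}
\begin{proof}
The data, the exponents of the weights and all fixed-point numbers have at most $\beta=O(b+\ell L)=\Ot(b+p)$ bits. Every pool has $O(r)$ labels, and every exact solver has $d=O(m)$ and $\kappa=O(r)$.

An update makes $O(L^2)$ calls in all. Each call or discarded label needs $O(1)$ modifications and solves, and the solver at the root receives $O(L^2)$ modifications. By Theorem~\ref{th:solver}, each of these costs $\Ot(mr\beta)$. An exact row or column has $O(r)$ entries of $O(r\beta)$ bits, so it is searched, scaled and truncated in $\Ot(r^2\beta)$ operations. The fixed-point work consists of $O(L^3)$ matrix-vector products, outer products and searches on arrays with $O(r^2)$ entries. Since $r\le m$, the time bound follows. Nodes are created when first visited, so no preprocessing is needed.

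A node whose subtree has rank $r_\nu$ stores $\Ot(m(r_\nu+1)\beta)$ bits. The $r_\nu$ sum to at most $n$ on each level, which gives the first memory bound. Without deletions, fill the leaves from left to right. A subtree to the left of the current path is never visited again, and only its bases and its values $\hat P_\nu,\hat q_\nu$ are used. It is enough to keep the nodes of the current path and their left siblings, which are $O(L)$ nodes.
\end{proof}

\subsection{Numerical stability}

\begin{theorem}\label{th:stable}
After any number of insertions and deletions, Algorithm~\ref{algo} returns the exact rank of $A$ and a vector $\hat X=A_W^+(Y+\Delta Y)$, where $\Delta Y$ has at most $r$ nonzero entries and
\[
\|\Delta Y\|_\infty\le2^{-p}\bigl(\|Y\|_\infty+\|A\hat X\|_\infty\bigr).
\]
\end{theorem}
\begin{proof}
The rank is exact by Theorem~\ref{th:tree}, and the case $r=0$ is trivial.

First, we compare $\hat P,\hat q$ with $P=B^\top B'$ and $q=B^\top Y$, for the factorizations \eqref{eq:factor}. Define $\hat B$ and $\hat B'$ by the same products along paths as $B$ and $B'$, using the approximate tableaux. Then $\hat P=\hat B^\top\hat B'$ and $\hat q=\hat B^\top Y$. In the operator $1$-norm, each exact or approximate tableau is at most $2mF$, and each difference is at most $m\eta$. Hence every row of $B,B',\hat B,\hat B'$ has $1$-norm at most $\Phi$. By telescoping, every row of $\hat B-B$ and $\hat B'-B'$ has $1$-norm at most $L\Phi\eta$. Summing over the observations gives
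\begin{equation}
\|P\|_\infty\le n\Phi^2,\qquad
\|\hat P-P\|_\infty\le2nL\Phi^2\eta,\qquad
|\hat q-q|\le nL\Phi\eta\,|Y|.
\end{equation}

Second, we bound the residual of the reduced system. We have $A\hat X=B'\bar z$, and $B'$ contains the identity. Therefore $|z|\le2|\bar z|\le2|A\hat X|$. Since $(\hat P+\theta I)z=\hat q$,
\[
B^\top(A\hat X-Y)=P\bar z-q=P(\bar z-z)+(P-\hat P)z-\theta z+(\hat q-q).
\]
Both $2^{-\ell}$ and $\theta$ are at most $\eta$, so
\begin{equation}
|B^\top(A\hat X-Y)|\le8nL\Phi^2\eta\,\bigl(|Y|+|A\hat X|\bigr).
\end{equation}

Finally, we return to the true weights. Let $\Omega=\operatorname{diag}(1+\epsilon_i)$, so that $WA=\Omega BC$. The vector $f=B^\top\Omega(A\hat X-Y)$ differs from the residual above by at most $n\Phi2^{-\ell}(|Y|+|A\hat X|)$. Thus
\[
|f|\le9nL\Phi^2\eta\,\bigl(|Y|+|A\hat X|\bigr).
\]
Put $\Delta Y_j=f_j/(1+\epsilon_j)$ for the $r$ labels $j$ of the weighted root basis, and $\Delta Y_j=0$ otherwise. The rows of $B$ with these labels form the identity, so $B^\top\Omega\Delta Y=f$. It follows that
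\[
A^\top W(A\hat X-Y-\Delta Y)=C^\top(f-f)=0.
\]
Also $\hat X={C'}^+\bar z\in\operatorname{Im}(A^\top)$. By \eqref{eq:normal}, $\hat X=A_W^+(Y+\Delta Y)$. The bound follows from $|\Delta Y|\le2|f|$ and \eqref{eq:ell}.
\end{proof}

\begin{corollary}
Let $r\ge1$, $\chi=\|A_W^+\|_2$, $\bar\chi=\|AA_W^+\|_2$ and $\varepsilon=\sqrt r\,2^{-p}$. If $\varepsilon\bar\chi\le1/2$, then
\begin{equation}
\|\Delta Y\|_2\le4\varepsilon\bar\chi\|Y\|_2,\qquad
\|\hat X-X\|_2\le4\varepsilon\chi\bar\chi\|Y\|_2.
\end{equation}
\end{corollary}
\begin{proof}
Theorem~\ref{th:stable} gives $\|\Delta Y\|_2\le\varepsilon(\|Y\|_2+\bar\chi\|Y\|_2+\bar\chi\|\Delta Y\|_2)$. Since $AA_W^+$ is a nonzero projector, $\bar\chi\ge1$, and the first bound follows. The second follows from $\hat X-X=A_W^+\Delta Y$.
\end{proof}

Stewart \cite{stewart89} and Todd \cite{todd} proved that, for a fixed $G$ of full column rank, $(G^\top WG)^{-1}G^\top W$ is bounded over all positive diagonal $W$. Applied to the left factor of any fixed rank factorization of $A$, this bounds $\chi$ and $\bar\chi$ in terms of $A$ alone. The forward error bound is therefore uniform in the weights. For equal weights $\bar\chi=1$, and the bound on $\Delta Y$ does not involve the conditioning of $A$ at all.

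The fitted values in \eqref{eq:main} cannot be dropped at the memory cost of Theorem~\ref{th:cost}. The next theorem applies in particular to exact solvers.

\begin{theorem}\label{th:lower}
Let $m=3k$ and $2^b\ge2mb$, with $k,b\ge1$. Consider a deterministic algorithm that reads each inserted observation once and always returns $A_W^+(Y+\Delta Y)$ for some $\Delta Y$ with $\|\Delta Y\|_\infty\le\|Y\|_\infty/4$. It needs $\Omega(m^3b)$ bits of memory on some sequence of $O(m^3b)$ insertions whose weights are powers of two.
\end{theorem}
\begin{proof}
The hypothesis implies $b\ge5$. Name the variables $u_i,v_i,c_i$ for $1\le i\le k$, and put $N=k(b-1)$.

First, choose bits $\xi_{ijs}$ for $1\le i,j\le k$ and $0\le s<N$. For each of them, insert the equation $u_i-\xi_{ijs}v_j=0$ with weight $2^s$. Put $a_{ij}=\sum_s\xi_{ijs}2^s$. We show that the $2^{k^2N}$ choices lead to distinct memory states.

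Second, fix $j$ and insert the $2k$ equations
\[
c_1=1,\qquad c_{t+1}-2^bc_t=0\ \ (t<k),\qquad v_j-2^bc_k=0,\qquad v_l=0\ \ (l\ne j),
\]
each with weight $2^{4kb+8}\le2^{2^b}$. Now $\|Y\|_\infty=1$, so the output is optimal for measurements perturbed by at most $1/4$.

Consider the point with $u=0$ that satisfies the $2k$ perturbed equations exactly. Its residuals in the first group are at most $2^{kb+1}$, and that group has total weight at most $2^{2kb}$. The optimal cost is therefore at most $2^{4kb+2}$. Hence the output satisfies each of the $2k$ perturbed equations within $1/8$, and each unperturbed one within $3/8$. This gives
\begin{equation}\label{eq:v}
v_j\ge2^{kb}\Bigl(\frac58-\frac{3/8}{2^b-1}\Bigr)\ge2^{kb-1},\qquad|v_l|\le\frac38\quad(l\ne j).
\end{equation}
The normal equation for $u_i$ involves only the first group, and gives
\begin{equation}\label{eq:u}
\Bigl|k(2^N-1)u_i-\sum_la_{il}v_l\Bigr|\le k2^N/4.
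\end{equation}

Finally, suppose that two choices lead to the same state, and take $i,j$ with $a_{ij}\ne a'_{ij}$. The second group for this $j$ produces the same output in both cases. Subtracting the two instances of \eqref{eq:u} and using \eqref{eq:v}, we get $2^{kb-1}\le\frac78k2^N$. This is impossible, because $k\le2^{k-1}$ gives $k2^N\le2^{kb-1}$.
\end{proof}

\section{Conclusion}

We have shown that the minimum-norm weighted least-squares solution for integer data can be maintained under insertions and deletions, with a small backward error in the measurements only. The worst-case cost is $\Ot(mr(b+p))$ bit operations per update, which is that of $O(mr)$ operations on words of $b+p$ bits, up to polylogarithmic factors. The weights may range from $2^{-2^b}$ to $2^{2^b}$, no excitation condition is needed, and errors do not accumulate over time. In this asymptotic sense, the speed of rank-Greville does not have to be paid for in stability.

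The result is theoretical. The polylogarithmic factors are large, and the algorithm has not been implemented. The rank $r$ is the exact rank of the integer data, so noise in the observations raises the cost, although it does not affect \eqref{eq:main}. We maintain the solution but not the explicit pseudoinverse. It remains open whether Theorem~\ref{th:growth} holds with a polynomial bound on the coordinates for fixed $s$, which would lower the working precision.

\begin{thebibliography}{99}
\bibitem{greville} T.N.E. Greville. Some applications of the pseudoinverse of a matrix. SIAM Rev. 2 (1960) 15--22.
\bibitem{albert} A. Albert, R.W. Sittler. A method for computing least squares estimators that keep up with the data. J. SIAM Control Ser. A 3 (1965) 384--417.
\bibitem{staub} R. Staub, S.N. Steinmann. Efficient recursive least squares solver for rank-deficient matrices. Appl. Math. Comput. (2021). arXiv:2106.11594.
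\bibitem{stewart79} G.W. Stewart. The effects of rounding error on an algorithm for downdating a Cholesky factorization. J. Inst. Math. Appl. 23 (1979) 203--213.
\bibitem{dgks} J.W. Daniel, W.B. Gragg, L. Kaufman, G.W. Stewart. Reorthogonalization and stable algorithms for updating the Gram--Schmidt QR factorization. Math. Comp. 30 (1976) 772--795.
\bibitem{bpe} \AA. Bj\"orck, H. Park, L. Eld\'en. Accurate downdating of least squares solutions. SIAM J. Matrix Anal. Appl. 15 (1994) 549--568.
\bibitem{ljung} S. Ljung, L. Ljung. Error propagation properties of recursive least-squares adaptation algorithms. Automatica 21 (1985) 157--167.
\bibitem{stewart92} G.W. Stewart. Error analysis of QR updating with exponential windowing. Math. Comp. 59 (1992) 135--140.
\bibitem{vavasis} S.A. Vavasis. Stable numerical algorithms for equilibrium systems. SIAM J. Matrix Anal. Appl. 15 (1994) 1108--1131.
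\bibitem{hough} P.D. Hough, S.A. Vavasis. Complete orthogonal decomposition for weighted least squares. SIAM J. Matrix Anal. Appl. 18 (1997) 369--392.
\bibitem{anand} E. Anand, J. van den Brand, M. Ghadiri, D.J. Zhang. The bit complexity of dynamic algebraic formulas and their determinants. ICALP 2024. arXiv:2401.11127.
\bibitem{escobedo} A.R. Escobedo. Exact matrix factorization updates for nonlinear programming. arXiv:2202.00520 (2022).
\bibitem{gathen} J. von zur Gathen, J. Gerhard. Modern Computer Algebra, 3rd ed. Cambridge University Press, 2013.
\bibitem{knuth} D.E. Knuth. Semi-optimal bases for linear dependencies. Linear Multilinear Algebra 17 (1985) 1--4.
\bibitem{wilkinson} J.H. Wilkinson. Error analysis of direct methods of matrix inversion. J. ACM 8 (1961) 281--330.
\bibitem{dietz} P. Dietz, D. Sleator. Two algorithms for maintaining order in a list. STOC 1987, 365--372.
\bibitem{eppstein} D. Eppstein, Z. Galil, G.F. Italiano, A. Nissenzweig. Sparsification: a technique for speeding up dynamic graph algorithms. J. ACM 44 (1997) 669--696.
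\bibitem{storjohann} A. Storjohann. On the complexity of inverting integer and polynomial matrices. Comput. Complexity 24 (2015) 777--821.
\bibitem{bls} S. Birmpilis, G. Labahn, A. Storjohann. A fast algorithm for computing the Smith normal form with multipliers for a nonsingular integer matrix. J. Symbolic Comput. (2023). arXiv:2111.09949.
\bibitem{bentley} J.L. Bentley, J.B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. J. Algorithms 1 (1980) 301--358.
\bibitem{overmars} M.H. Overmars, J. van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. Inform. Process. Lett. 12 (1981) 168--173.
\bibitem{stewart89} G.W. Stewart. On scaled projections and pseudoinverses. Linear Algebra Appl. 112 (1989) 189--193.
\bibitem{todd} M.J. Todd. A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. Oper. Res. 38 (1990) 1006--1018.
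\end{thebibliography}
\end{document}
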